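\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\PO}{\mathcal P_\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{The exact threshold for algebraic consistency\\ in low rank plus sparse covariance estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact recovery, from $n$ observations, of the latent rank and the residual sign pattern of a $p\times p$ low rank plus sparse covariance matrix. We first strengthen the recovery theorem of Farn\`e and Montanari for their nuclear norm plus $l_1$ estimator, ALCE. The residual degree may be the square of what they allow, the smallest latent eigenvalue need only be twice the nuclear norm threshold, and the latent condition number is unrestricted. For Gaussian data with evenly spread loadings, bounded residual row sums and latent eigenvalues of order $p^\alpha$, the sample size needed falls from order $p^3$ to order $p^{1-\alpha}$, plus the usual cost of thresholding. We then find the exact limits of the Gaussian problem. Let the residual degree be $p^\delta$, let the latent eigenvalues relative to the residual covariance be at least $a\sqrt{p/n}$, and let the nonzero residual correlations be at least $b\sqrt{\log p/n}$ in absolute value. A whitened version of ALCE recovers the rank and all signs if $a>1$ and $b>2+\sqrt{2(1+\delta)}$, and no estimator does so if either inequality is reversed. For evenly spread loadings this holds whenever $n$ is a power of $p$ and the degree is polynomially smaller than $\min(n,p)$.
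\end{abstract}

\section{Introduction}

Many multivariate procedures, from portfolio selection to discriminant analysis, start from an estimated covariance matrix. When the dimension $p$ is comparable to the sample size $n$, or larger, the sample covariance matrix has to be regularized. This can be done by shrinking its eigenvalues (Ledoit and Wolf, 2004) or by thresholding its entries (Bickel and Levina, 2008; Cai and Liu, 2011). If the variables share a few common factors, a natural structure is
\begin{equation}\label{model}
\Sigma^*=L^*+S^*,
\end{equation}
where $L^*$ is positive semidefinite of rank $r$, and $S^*$ is positive definite with at most $d$ nonzero entries in each row.

The POET estimator of Fan et al.\ (2013) estimates $L^*$ by principal components and thresholds what is left. Its theory assumes latent eigenvalues of order $p$. Principal components are now understood for much weaker factors (Fan et al., 2024), provided that the latent eigenvalues dominate the spectral norm of $S^*$.

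A second approach fits both components at once under a nuclear norm plus $l_1$ penalty (Chandrasekaran et al., 2011; Luo, 2011; Agarwal et al., 2012). It can recover the structure exactly, in the following sense, which is due to Chandrasekaran et al.\ (2012).

\begin{Def}
An estimate $(L,S)$ is algebraically consistent if $\rank(L)=r$, $\sign(s_{ij})=\sign(s^*_{ij})$ for all $i,j$, $L\succeq0$ and $S\succ0$.
\end{Def}

Farn\`e and Montanari (2017, Theorem 2.1) state this property for the penalized least squares estimator, which they call ALCE, when the latent eigenvalues have order $p^\alpha$, $\alpha\in[0,1]$. They assume $r=O(\log p)$ and $d\xi=O(1)$, where $\xi\ge\sqrt{r/p}$ is small when the loadings are evenly spread. They also need $\lambda_r(L^*)>C\psi/\xi^2$, where $\psi=p^\alpha/(\xi\sqrt n)$ is the nuclear norm threshold. These conditions force $d=O(\sqrt p)$ and $n\gtrsim\xi^{-6}$. For evenly spread loadings the latter means $n\gtrsim p^3$.

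Later work retains restrictions of this kind. Farn\`e and Montanari (2021) use the same conditions. Bernardi and Farn\`e (2022), with a log-determinant loss, assume $\alpha>1/2$, $d=O(\sqrt p)$ and $\lambda_r(L^*)\gtrsim\xi^{-3}\sqrt{\log p/n}$. For the analogous precision matrix problem, Peng and Shen (2026) certify exact recovery when $n$ is quadratic in $p$, against a linear lower bound. The weaker condition $d\xi^2\le c$ is known to give exact decomposition without noise, and error bounds with noise (Hsu et al., 2011; Netrapalli et al., 2014). Chen et al.\ (2021) obtain nearly optimal entrywise bounds for the penalized program when the noise entries are independent, the support and signs of $S^*$ are random, and $L^*$ is well conditioned.

Exact thresholds are known in simpler models. If $S^*=I$, a factor of unknown direction can be detected reliably when its eigenvalue exceeds $\sqrt{p/n}$, and not below that level (Baik et al., 2005; Onatski et al., 2013). A sparse Gaussian mean with $N_0$ zero and $N_1$ nonzero coordinates can be selected exactly above the level $\sqrt{2\log N_0}+\sqrt{2\log N_1}$ (Butucea et al., 2018; Gao and Stoev, 2020). We know of no such result for model (\ref{model}), where each component obscures the other.

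We improve the theorem of Farn\`e and Montanari in three steps.
\begin{enumerate}
\item Theorem \ref{det} holds for any input matrix. It replaces $d\xi\le c$ by $d\xi^2\le c$, and $\lambda_r(L^*)>C\psi/\xi^2$ by $\lambda_r(L^*)\ge2\psi$.
\item Theorem \ref{gauss} shows that for Gaussian data both thresholds of ALCE can be set at the scale of the residual noise, however strong or unequal the factors are.
\item Theorems \ref{sharp} and \ref{lower} give the boundary of algebraic consistency, with exact constants, over all estimators. It is attained by a whitened version of ALCE.
\end{enumerate}

Section \ref{sec2} presents the model, the estimators and their guarantees. Section \ref{sec3} gives the lower bounds, and Section \ref{sec4} concludes. All proofs are in the Appendix.

\section{Composite minimization and weak factors}\label{sec2}

\subsection{The model}

For a matrix $A$ we use the spectral norm $\|A\|_2$, the Frobenius norm $\|A\|_F$, and
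\[
\|A\|_\infty=\max_{i,j}|a_{ij}|,\qquad \|A\|_{1,v}=\max_i\sum_j|a_{ij}|,\qquad \|A\|_{2,\infty}^2=\max_i\sum_ja_{ij}^2 .
\]
Eigenvalues $\lambda_k(A)$ are in decreasing order, $A_+$ is the positive semidefinite part of a symmetric $A$, and a prime denotes transposition. For vectors, $\|x\|$ is the Euclidean norm and $e_1,e_2,\dots$ is the standard basis. The constants $C,c>0$ may change from line to line.

Let $\Omega$ be the support of $S^*$, including the diagonal, and put $\Omega_i=\{j:(i,j)\in\Omega\}$, so that $|\Omega_i|\le d\le p$. The map $\PO$ sets the entries outside $\Omega$ to zero. Let $S_{\min}$ be the smallest absolute value of a nonzero off-diagonal entry of $S^*$. If $P$ is the orthogonal projection onto the range of $L^*$, the \emph{maximum leverage} is
\[
\ell=\max_iP_{ii}\ \ge\ r/p .
\]
Conditions on $\lambda_r$ are void if $r=0$, and conditions on $S_{\min}$ are void if $S^*$ is diagonal. Our probabilistic results use the following sampling model.

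\begin{Ass}\label{ass1}
We observe $x_t=Bf_t+\epsilon_t$, $t=1,\dots,n$, where $BB'=L^*$ and the vectors $f_t\sim N(0,I_r)$ and $\epsilon_t\sim N(0,S^*)$ are all independent. The input matrix is $\Sigma_n=n^{-1}\sum_tx_tx_t'$.
\end{Ass}

We write $S_n=n^{-1}\sum_t\epsilon_t\epsilon_t'$ for the unobserved sample covariance matrix of the residuals. The sampling error of the low rank component is measured by
\[
\varepsilon_L=\lambda_1(L^*)\sqrt{\frac{r+\log p}{n}}+\sqrt{\frac{\lambda_1(L^*)\,p}{n}} .
\]

\subsection{Nuclear norm plus $l_1$ norm penalization}

Given thresholds $\psi,\rho>0$, the ALCE pair $(\hat L,\hat S)$ solves
\begin{equation}\label{alce}
\min_{L\succeq0,\ S=S'}\ \frac12\|L+S-\Sigma_n\|_F^2+\psi\tr(L)+\rho\sum_{i\ne j}|s_{ij}| .
\end{equation}
Farn\`e and Montanari count each off-diagonal pair once, which changes $\rho$ by a factor of two. They also impose $S\succ0$. We leave this constraint out and give conditions under which the solution satisfies it.

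Their analysis uses two measures from Chandrasekaran et al.\ (2011). The first, $\xi$, is the largest ratio $\|A\|_\infty/\|A\|_2$ on the tangent space at $L^*$ to the matrices of rank $r$. The second, $\mu$, is the largest ratio $\|A\|_2/\|A\|_\infty$ among matrices supported on $\Omega$. They satisfy $\sqrt\ell\le\xi\le2\sqrt\ell$ and $\mu\le d$, and the assumptions of Farn\`e and Montanari make $\mu$ and $d$ comparable. Their theorem takes
\begin{equation}\label{old}
\psi=\frac{\eta}{\xi},\qquad 9\xi\le\frac\rho\psi\le\frac1{6\mu},\qquad \lambda_r(L^*)>\frac{C\psi}{\xi^2},\qquad S_{\min}>\frac{C\psi}{\mu},
\end{equation}
where $\eta\asymp p^\alpha/\sqrt n$ serves as a bound on $\|\Sigma_n-\Sigma^*\|_2$. Its conclusion is exact recovery, with $\|\hat L-L^*\|_2\le C\psi$ and $\|\hat S-S^*\|_\infty\le C\rho$.

We do not use this value of $\eta$. For Gaussian data with $\lambda_p(S^*)\ge c$, the norm $\|\Sigma_n-\Sigma^*\|_2$ is at least of order $\sqrt{p/n}$, so the value is too small when $\alpha<1/2$.

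\subsection{ALCE estimator}

Our first result involves no distributional assumption.

\begin{thm}\label{det}
Let $\Sigma_n$ be any symmetric matrix and let $W=\Sigma_n-\Sigma^*$. Suppose that
\begin{equation}\label{detcond}
\psi\ge16\|W\|_2,\qquad \psi\ge64d\rho,\qquad \rho>\|W\|_\infty+13\ell\psi+3\|W\|_{2,\infty}^2/\psi .
\end{equation}
Then (\ref{alce}) has a unique solution, $\rank(\hat L)\le r$, $\hat S$ vanishes outside $\Omega$, and
\[
\|\hat L-L^*\|_2\le2\psi,\qquad \|\hat L-L^*\|_\infty\le\rho,\qquad \|\hat S-S^*\|_\infty\le2\rho .
\]
The rank is exact if $\lambda_r(L^*)\ge2\psi$, the off-diagonal signs are exact if $S_{\min}>2\rho$, and $\hat S\succ0$ if $\lambda_p(S^*)>2d\rho$.
\end{thm}

If $\eta\ge\|W\|_2$ and $\psi=\eta/\xi$, then every ratio $\rho/\psi\in[9\xi,1/(64d)]$ satisfies (\ref{detcond}). Up to constants, the theorem therefore contains the guarantee under (\ref{old}), and removes the factor $\xi^{-2}$ from the eigenvalue condition. The signs are recovered even when some factors are too weak to be found.

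The theorem also applies when the window in (\ref{old}) is empty. If $d\ell\le1/1664$ and $\|W\|_\infty\le\zeta$, then $\psi=256p\zeta$ and $\rho=2\zeta+13\ell\psi$ satisfy (\ref{detcond}). The degree may thus be of order $\xi^{-2}$ instead of $\xi^{-1}$. This order cannot be raised: a factor spread evenly over $d$ variables has $d\ell=1$, and it can be absorbed into a residual covariance matrix of degree $d$.

The matrix $W$ grows with the strongest factor. The next theorem removes this effect and lowers the thresholds further.

\begin{thm}\label{gauss}
Suppose that Assumption \ref{ass1} holds, in units such that $\|S^*\|_2\le1$, and put $m=\max(1,\|S^*\|_{1,v})\le\sqrt d$. There are absolute constants $C_0$ and $C$ with the following property. Let $n\ge C_0(r+\log p)$ and
\begin{equation}\label{tune}
\psi\ge C_0\Big(\sqrt{\frac{mp}{n}}+\frac pn+d\rho\Big),\qquad \rho\ge C_0\Big(\sqrt{\frac{\log p}{n}}+\ell\psi\Big).
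\end{equation}
Then, with probability at least $1-C/p$, problem (\ref{alce}) has a unique solution, $\rank(\hat L)\le r$, $\hat S$ vanishes outside $\Omega$, and
\begin{gather}
\|\hat L-L^*\|_2\le C(\psi+\varepsilon_L),\qquad \|\hat S-S^*\|_\infty\le3\rho,\nonumber\\
\|\Sigma_n-\hat L-S_n\|_\infty\le C\tau,\qquad \tau=\ell\psi+\frac{\log p}{n}+\frac{d\log p}{n\psi}.\label{oracle}
\end{gather}
On the same event, the rank is exact if $\lambda_r(L^*)\ge4\psi$, the off-diagonal signs are exact if $S_{\min}>3\rho$, and $\hat S\succ0$ if $\lambda_p(S^*)>3d\rho$.
\end{thm}

Whenever $d\ell\le1/(2C_0^2)$, conditions (\ref{tune}) can be met with
\[
\psi\asymp\sqrt{mp/n}+p/n+d\sqrt{\log p/n},\qquad \rho\asymp\sqrt{\log p/n}+\ell\psi .
\]
No recovery condition involves $\lambda_1(L^*)$. Substituting these thresholds gives the following sample size.

\begin{coroll}\label{cor}
In Theorem \ref{gauss}, let $p\ell$, $m$ and $1/\lambda_p(S^*)$ be bounded, let $d\ell\le1/(2C_0^2)$, and let $\lambda_r(L^*)\ge cp^\alpha$ with $\alpha\in[0,1]$. With the thresholds above, ALCE is algebraically consistent with probability at least $1-C/p$ as soon as
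\[
n\ge C\big(p^{1-\alpha}+d^2\log p+S_{\min}^{-2}\log p\big).
\]
\end{coroll}

For such loadings and eigenvalues of order $p^\alpha$, conditions (\ref{old}) require $n\gtrsim p^3$. The last two terms in Corollary \ref{cor} are the usual requirements of thresholding when there are no factors (Bickel and Levina, 2008).

\subsection{WALCE estimator: a whitened ALCE solution}

By (\ref{oracle}), the matrix $\Sigma_n-\hat L$ can be much closer to $S_n$ than $S_n$ is to $S^*$. This makes exact constants attainable. We let $p\to\infty$ in the following regime.

\begin{Ass}\label{ass2}
The integers $n$, $d\ge2$ and $K\ge1$ satisfy $n=p^{\beta+o(1)}$, $d=p^{\delta+o(1)}$ and $K=p^{\chi+o(1)}$, where $\delta+2\chi<\min(1,\beta)$.
\end{Ass}

\begin{Def}
Fix $M>1$ and $a,b>0$. The class $\mathcal C(a,b)$ consists of the pairs $(L^*,S^*)$, of any rank $r\ge0$, such that $M^{-1}I\preceq S^*\preceq MI$, each row of $S^*$ has at most $d$ nonzero entries, $\ell\le K/p$, and
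\[
\lambda_r\big(S^{*-1/2}L^*S^{*-1/2}\big)\ge a\sqrt{\frac pn},\qquad
\min_{(i,j)\in\Omega}\frac{|s^*_{ij}|}{\sqrt{s^*_{ii}s^*_{jj}}}\ge b\sqrt{\frac{\log p}{n}} .
\]
\end{Def}

The rank is at most $K$ and may grow polynomially. The latent eigenvalues have no upper bound, and for $p\ll n$ they may be far smaller than $\|S^*\|_2$. The bounds on $S^*$ force its degree to be $O(n/\log p)$. Hence, for $\chi=0$, Assumption \ref{ass2} covers every possible sparsity exponent except the endpoint.

The whitened ALCE estimator, or WALCE, is computed as follows.
\begin{enumerate}
\item \emph{Support.} Solve (\ref{alce}) with $\psi=p/(K\sqrt n\log p)$ and $\rho=\log p/\sqrt n$, and put $R=\Sigma_n-\hat L$. Let $\hat\Omega$ consist of the diagonal and the pairs with
\[
|R_{ij}|>(2\sqrt{\log p}+1)\sqrt{R_{ii}R_{jj}/n}.
\]
\item \emph{Re-optimization.} Let $\Sigma^{(1)}$ be the sample covariance matrix of the first $n_1=\lceil n/\log p\rceil$ observations, and let $\tilde\psi=K(\log p)^4(\sqrt{p/n}+p/n)$. Minimize $\frac12\|L+S-\Sigma^{(1)}\|_F^2+\tilde\psi\tr(L)$ over $L\succeq0$ and symmetric $S$ supported on $\hat\Omega$. Call the sparse part of the solution $\tilde S$.
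\item \emph{Low rank component.} Let $\Sigma^{(2)}$ be the sample covariance matrix of the remaining observations. Let $(\mu_k,v_k)$ be the eigenpairs of $\tilde S^{-1/2}\Sigma^{(2)}\tilde S^{-1/2}$, in decreasing order. Put
\[
\check r=\#\Big\{k\le K:\mu_k-\mu_{K+1}>\frac{\sqrt{p/n}}{\log p}\Big\},\qquad
\check L=\sum_{k\le\check r}(\mu_k-\mu_{K+1})\,\tilde S^{1/2}v_kv_k'\tilde S^{1/2}.
\]
\item \emph{Sparse component.} Let $\check S$ minimize $\|S-\tilde S\|_2$ over the symmetric $S$ supported on $\hat\Omega$ that satisfy, for all $(i,j)\in\hat\Omega$,
\[
|s_{ij}-R_{ij}|\le4\sqrt{R_{ii}R_{jj}\log p/n},\qquad \sign(R_{ij})s_{ij}\ge\sqrt{R_{ii}R_{jj}/n}.
\]
\end{enumerate}
If a step is undefined, the output is $(0,I)$. The procedure consists of three convex programs and spectral decompositions. It uses $K$, but not $r$, $d$, $M$, $a$ or $b$.

Several ingredients have precedents. The constant $2$ in Step 1 is that of Cai and Liu (2011). Step 2 is a convex relative of the imputation method of Zhang et al.\ (2022). Step 3 combines whitening (Leeb and Romanov, 2021) with the eigenvalue differences of Onatski (2010).

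\begin{thm}\label{sharp}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and that
\[
a>1\qquad\text{and}\qquad b>2+\sqrt{2(1+\delta)} .
\]
Then, with probability tending to one uniformly over $\mathcal C(a,b)$, the pair $(\check L,\check S)$ is algebraically consistent and
\[
\|\check L-L^*\|_2\le C\big(\varepsilon_L+\sqrt{p/n}+p/n\big),\qquad \|\check S-S^*\|_\infty\le C\sqrt{\log p/n},
\]
where $C$ depends only on $M$.
\end{thm}

For latent eigenvalues of order at least $p^\alpha$, the eigenvalue condition holds once $n\gg p^{1-2\alpha}$. Positive definiteness now allows degrees up to $\min(n,p)^{1-c}$, whereas Corollary \ref{cor} needs $d\lesssim\sqrt{n/\log p}$.

\section{The limits of algebraic consistency}\label{sec3}

Neither constant in Theorem \ref{sharp} can be lowered, whatever the computational cost.

\begin{thm}\label{lower}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold. The infima below are over all estimators.
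\begin{enumerate}
\item[(i)] If $a<1$, then for every $b$,
\[
\liminf_{p\to\infty}\ \inf_{\hat r}\ \sup_{\mathcal C(a,b)}\Pb(\hat r\ne r)\ge\tfrac14\sqrt{1-a}.
\]
\item[(ii)] If $b<2+\sqrt{2(1+\delta)}$, then for every $a$,
\[
\lim_{p\to\infty}\ \inf_{\hat S}\ \sup_{\mathcal C(a,b)}\Pb\big(\sign(\hat S)\ne\sign(S^*)\big)=1 .
\]
\end{enumerate}
\end{thm}

Part (i) is the known detection limit for a spike (Onatski et al., 2013; Perry et al., 2018). We include a short proof that covers every ratio $p/n$. Part (i) is proved with $S^*=I$ known, and part (ii) with $L^*=0$ known. Thus not knowing one component does not move the threshold for recovering the other.

The theorem also shows that ALCE itself can be optimal up to constants. If $m=O(1)$, $p=O(n)$, $d=O(\sqrt{p/\log p})$ and $\ell=O(p^{-1/2})$, then Theorem \ref{gauss} gives the exact rank and signs under $\lambda_r(L^*)\ge C\sqrt{p/n}$ and $S_{\min}\ge C\sqrt{\log p/n}$.

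\section{Conclusions}\label{sec4}

Nuclear norm plus $l_1$ penalization recovers the rank and the signs for larger degrees, weaker factors and smaller samples than its earlier theory allowed. After whitening, it reaches the boundary $a=1$, $b=2+\sqrt{2(1+\delta)}$, beyond which no method is algebraically consistent.

Some questions remain. Only Theorem \ref{det} is free of the Gaussian assumption. We have not treated the boundary itself, and we do not claim that the dependence on $m$ in (\ref{tune}), or on $\chi$ in Assumption \ref{ass2}, is optimal. The logarithmic factors in the tuning of WALCE were chosen for the asymptotic analysis, and we have not studied their numerical calibration.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{det}}

Fix $\psi>0$ and a matrix $L_0\succeq0$ of rank at most $r$. Put
\[
\Pi=L_0(L_0+\psi I)^{-1},\qquad \ell_0=\max_i\Pi_{ii}.
\]
Since $\Pi^2\preceq\Pi$, we have $\|\Pi x\|\le\sqrt{\ell_0}\,\|x\|_1$, where $\|x\|_1=\sum_i|x_i|$. For symmetric $H$ put
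\[
L(H)=(L_0+H-\psi I)_+,\qquad D(H)=L(H)-L_0,
\]
and let $Q(H)$ be the spectral projection of $L_0+H$ for the interval $[\psi,\infty)$. The first lemma needs neither an eigengap nor a bound on $\|L_0\|_2$.

\begin{Lemma}\label{core}
Let $\|H\|_2<\psi$, $D=D(H)$ and $Q=Q(H)$. Then $\rank L(H)\le\rank Q\le r$ and $\|D\|_2\le2\psi$. If $\lambda_r(L_0)\ge2\psi$, then $\rank L(H)=r$. Moreover,
\begin{gather}
\|Qx\|\le3\|\Pi x\|+\|QHx\|/\psi\quad\text{for all }x,\label{rec}\\
|D_{ij}|\le\sqrt{\Gamma_{ii}\Gamma_{jj}},\qquad\text{where }\Gamma=12\psi\Pi+HQH/\psi.\label{entry}
\end{gather}
\end{Lemma}

\begin{proof}
The rank statements follow from Weyl's inequality. The spectrum of $H-D=L_0+H-L(H)$ lies in $[-\psi,\psi]$, so $\|D\|_2\le2\psi$.

Given $x$, put $z=\Pi x$, $y=x-z$ and $h=\|QHx\|$. Then $L_0y=\psi z$ and $\psi\|z\|^2+y'L_0y=\psi x'\Pi x$. The vector
\[
g=Q(L_0+H)y=Q(\psi z+Hx-Hz)
\]
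has norm at most $h+2\psi\|z\|$. The eigenvalues $\theta$ of $L_0+H$ on the range of $Q$ satisfy $\theta\ge\psi$ and $(\theta-\psi)/\theta^2\le1/(4\psi)$. Hence
\[
\|Qy\|\le\|g\|/\psi,\qquad \|L(H)y\|\le\|g\|,\qquad 0\le y'L(H)y\le\|g\|^2/(4\psi).
\]
The first of these gives (\ref{rec}). Next,
\[
x'Dx=y'L(H)y-y'L_0y+2z'L(H)y-2\psi\|z\|^2+z'Dz,
\]
and therefore
\[
|x'Dx|\le\frac{h^2}{4\psi}+3h\|z\|+9\psi\|z\|^2+y'L_0y\le\frac{h^2}{\psi}+12\psi\|z\|^2+y'L_0y\le x'\Gamma x .
\]
Applying this to $x=te_i\pm t^{-1}e_j$ and optimizing over $t>0$ gives (\ref{entry}).
\end{proof}

\begin{Lemma}\label{contr}
Let $d\ell_0\le1/576$ and $\|H_1\|_2,\|H_2\|_2\le\psi/8$. Then $\|\PO(Q(H_1)X)\|_F\le\|X\|_F/4$ for every $p\times p$ matrix $X$, and
\[
\|\PO(D(H_1)-D(H_2))\|_F\le\tfrac12\|H_1-H_2\|_F .
\]
\end{Lemma}

\begin{proof}
Write $Q_k=Q(H_k)$. For a unit vector $x$ supported on $\Omega_j$, (\ref{rec}) gives $\|Q_1x\|\le3\sqrt{d\ell_0}+1/8\le1/4$. By duality, the restriction of $Q_1v$ to $\Omega_j$ has norm at most $\|v\|/4$ for every $v$. Applying this to each column of $X$ proves the first claim.

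Now let $X=L(H_1)-L(H_2)$. Since $(I-Q_1)X(I-Q_2)=0$, we have $X=Q_1X+(I-Q_1)XQ_2$. The first claim and its transpose give $\|\PO X\|_F\le\|X\|_F/2$. Finally $\|X\|_F\le\|H_1-H_2\|_F$, because $A\mapsto A_+$ is a projection onto a convex set.
\end{proof}

We now build a candidate solution with the right support, in the spirit of the witness argument of Wainwright (2009). Let $\mathcal B$ be the set of symmetric $\Delta$ supported on $\Omega$ with $\|\Delta\|_\infty\le2\rho$.

\begin{Lemma}\label{wit}
Let $S_0$ be symmetric and supported on $\Omega$. Suppose that $d\ell_0\le1/576$ and $\psi\ge64d\rho$. On the symmetric matrices with $\|W\|_2\le\psi/16$ there is a map $W\mapsto\Delta(W)\in\mathcal B$, $3$-Lipschitz in Frobenius norm, such that the following hold for $H=W-\Delta(W)$.
\begin{enumerate}
\item[(a)] $\|D(H)\|_\infty\le13\psi\ell_0+3w^2/\psi$, where $w=\max_i\|Q(H)We_i\|$.
\item[(b)] If $\|W-D(H)\|_\infty<\rho$, then $(L(H),S_0+\Delta(W))$ is the unique solution of (\ref{alce}) for $\Sigma_n=L_0+S_0+W$.
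\end{enumerate}
\end{Lemma}

\begin{proof}
Every $\Delta\in\mathcal B$ has $\|\Delta\|_2\le\|\Delta\|_{1,v}\le\psi/32$. Let $\mathcal T$ soft-threshold the off-diagonal entries at level $\rho$ and keep the diagonal. Let $\Phi_W(\Delta)$ be the Frobenius projection onto $\mathcal B$ of
\[
\mathcal T\big(S_0+W-D(W-\Delta)\big)-S_0 .
\]
Thresholding and projection act entrywise and are non-expansive, and the projection discards the entries outside $\Omega$. Lemma \ref{contr} therefore gives
\[
\|\Phi_{W_1}(\Delta_1)-\Phi_{W_2}(\Delta_2)\|_F\le\tfrac32\|W_1-W_2\|_F+\tfrac12\|\Delta_1-\Delta_2\|_F .
\]
So $\Phi_W$ has a unique fixed point $\Delta(W)$ in $\mathcal B$, and it is $3$-Lipschitz in $W$. Write $Q=Q(H)$ and $D=D(H)$.

(a) Let $h=\max_i\|QHe_i\|$. By (\ref{rec}),
\[
h\le w+\frac{\psi}{32}\max_j\|Qe_j\|\le w+\frac{3\psi\sqrt{\ell_0}+h}{32}.
\]
Thus $h^2\le3w^2+\psi^2\ell_0$, and (\ref{entry}) gives the claim.

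(b) A pair solves (\ref{alce}) if and only if $L=(\Sigma_n-S-\psi I)_+$ and $S=\mathcal T(\Sigma_n-L)$. The first equation holds by construction. If $\|W-D\|_\infty<\rho$, then $\mathcal T(S_0+W-D)-S_0$ already lies in $\mathcal B$, so the second holds as well.

By strict convexity of the loss, all solutions $(L,S)$ have the same residual $\Xi=\Sigma_n-L-S=H-D$. Outside $\Omega$ we have $|\Xi_{ij}|<\rho$, so every solution has $S$ supported on $\Omega$. The first optimality equation gives $(\psi I-\Xi)L=0$, and the kernel of $\psi I-\Xi$ is the range of $Q$. The difference $X$ between the low rank parts of two solutions therefore satisfies $X=\PO(QX)$. By Lemma \ref{contr}, $X=0$.
\end{proof}

To prove Theorem \ref{det}, take $L_0=L^*$ and $S_0=S^*$. Then $\ell_0\le\ell$, and (\ref{detcond}) gives $d\ell\le1/832$. Since $w\le\|W\|_{2,\infty}$, Lemma \ref{wit}(a) gives $\|W\|_\infty+\|D\|_\infty<\rho$. All claims follow from Lemma \ref{wit}(b), Lemma \ref{core} and $\hat S-S^*\in\mathcal B$. \qed

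\subsection{Proof of Theorem \ref{gauss}}

We use the following standard facts. Here $g$ and $\tilde g$ are independent standard Gaussian vectors.
\begin{enumerate}
\item[(G1)] If $f$ is real and $\sigma$-Lipschitz, then $\operatorname{Var}f(g)\le\sigma^2$ and $\Pb(f(g)>\E f(g)+\sigma t)\le e^{-t^2/2}$ (Boucheron et al., 2013).
\item[(G2)] If $Z$ is an $N\times q$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$ every unit vector $x$ satisfies $|\,\|Zx\|-\sqrt N|\le\sqrt q+t$ (Davidson and Szarek, 2001). By integration, $(\E\|Z'Z-NI\|_2^k)^{1/k}\le C(\sqrt{Nq}+q)$ for $1\le k\le2q$.
\item[(G3)] For symmetric $A$, $\Pb(|g'Ag-\tr A|>2\|A\|_F\sqrt x+2\|A\|_2x)\le2e^{-x}$ (Boucheron et al., 2013).
\item[(G4)] For symmetric $p\times p$ matrices $A_k$ and independent standard Gaussian or Rademacher $\omega_k$, $\E\|\sum\omega_kA_k\|_2\le(2\|\sum A_k^2\|_2\log(2p))^{1/2}$ (Tropp, 2015).
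\item[(G5)] If $f$ is a Lipschitz map into a finite-dimensional normed space, with derivative $\nabla f$, then $\E\|f(g)-\E f(g)\|\le\frac\pi2\E\|\nabla f(g)\tilde g\|$ (Pisier, 1986).
\end{enumerate}
The constants $C$ below do not depend on $C_0$, which is taken sufficiently large.

The first step moves all fluctuations that involve the factors into the low rank part.

\begin{Lemma}\label{dec}
Let Assumption \ref{ass1} hold with $\|S^*\|_2\le1$ and $n\ge C_0(r+\log p)$, and put $N=n-r$. Then $\Sigma_n=L_0+S_0+W$, where $L_0\succeq0$ has rank at most $r$,
\[
S_0=\frac Nn S^*,\qquad W=\frac1nS^{*1/2}(Z'Z-NI)S^{*1/2},
\]
and $Z$ is an $N\times p$ standard Gaussian matrix independent of $L_0$. Fix $p$ index sets $I_1,\dots,I_p$, each of size at most $n$, and let $W_{I_j}$ denote the columns of $W$ in $I_j$. With probability at least $1-C/p$:
\begin{enumerate}
\item[(a)] $\psi\ell_0\le\psi\ell+C(r+\log p)/n$ and $\|S_0+W-S_n\|_\infty\le C(r+\log p)/n$;
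\item[(b)] $\|L_0-L^*\|_2\le C(\varepsilon_L+p/n)$ and $\sqrt{\lambda_r(L_0)}\ge0.9\sqrt{\lambda_r(L^*)}-C\sqrt{p/n}$;
\item[(c)] $\|W\|_2\le C(\sqrt{p/n}+p/n)$, $\|W\|_\infty\le C\sqrt{\log p/n}$ and $\max_j\|W_{I_j}\|_2\le C\sqrt{p/n}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write the $n\times p$ data matrix as $FB'+E$. Complete $O=F(F'F)^{-1/2}$ to an orthogonal matrix $(O,O_\perp)$. Put $G=E'O/\sqrt n$, $Z=O_\perp'ES^{*-1/2}$ and
\[
L_0=\tilde B\tilde B',\qquad \tilde B=B(F'F/n)^{1/2}+G .
\]
This gives the decomposition, with $S_n=GG'+S_0+W$. By rotation invariance, $F$, $G$ and $Z$ are independent, and $G$ has independent $N(0,S^*/n)$ columns.

We have $\psi x'\Pi x=\min_y\{\psi\|x-y\|^2+y'L_0y\}$. Choosing $x=e_i$ and $y=(I-P)e_i$ gives $\psi\Pi_{ii}\le\psi\ell+\|G'(I-P)e_i\|^2$. So (a) follows from (G3). Part (b) follows from (G2) applied to $F$ and $G$. The first two bounds in (c) follow from (G2) and (G3).

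For the last bound, let $V$ be an orthonormal basis of the span of the columns of $S^{*1/2}$ in $I_j$, and let $V_\perp$ complete it. Then
\[
n\|W_{I_j}\|_2\le\|V'Z'ZV-NI\|_2+\|V_\perp'Z'U\|_2\|ZV\|_2,
\]
where $U$ is an orthonormal basis of the range of $ZV$. Given $ZV$, the matrix $V_\perp'Z'U$ is standard Gaussian with at most $p$ rows and columns. By (G2), the right side is at most $C\sqrt{np}$ with probability at least $1-Cp^{-2}$.
\end{proof}

The next lemma shows that the expected powers of the noise have small row sums.

\begin{Lemma}\label{wick}
Let $W$ be as in Lemma \ref{dec}, and let $A$ be a fixed symmetric matrix with $\|A\|_{1,v}\le u$. Put $q=\lceil p/m\rceil$ and $W_q=(Z_q'Z_q-NI_q)/n$, where $Z_q$ is $N\times q$ standard Gaussian. Then, for all $k\ge0$,
\[
\|\E(W-A)^k\|_{1,v}\le\E(m\|W_q\|_2+u)^k .
\]
\end{Lemma}

\begin{proof}
Write $W=n^{-1}\sum_{t\le N}(y_ty_t'-S^*)$ with independent $y_t\sim N(0,S^*)$. Expand the power, and consider a word with $j$ factors $W$ and $k-j$ factors $A$. By Wick's formula for centred products (Janson, 1997, Chapter 3), its expectation is a sum over the pairings of the $2j$ vectors that never pair the two vectors of one factor $W$.

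Up to sign, a pairing contributes $n^{-j}N^{\kappa}$ times one matrix product and some number $o$ of traces of matrix products. The integers $\kappa$ and $o$ depend only on the pairing. Together these products contain $j$ factors $S^*$ and $k-j$ factors $A$, and every trace contains a factor $S^*$. The norm $\|\cdot\|_{1,v}$ is submultiplicative, and $|\tr(S^*X)|\le\tr(S^*)\|X\|_2\le qm\|X\|_2$. So the contribution has $\|\cdot\|_{1,v}$ norm at most
\[
n^{-j}N^\kappa q^om^ju^{k-j}.
\]
This number, times $I_q$, is exactly the contribution of the same word and pairing to $\E(mW_q+uI_q)^k$. Summing over words and pairings proves the lemma.
\end{proof}

We now prove the theorem. Parts (a) and (b) of Lemma \ref{dec} concern only $(F,G)$. Condition on a value of $(F,G)$ for which they hold, so that $L_0$ and $\Pi$ are fixed. By (\ref{tune}), $r/n\le\ell p/n\le\ell\psi$ and $\tau\le C\rho/C_0$. Hence $\psi\ell_0\le C\tau$ and $d\ell_0\le1/576$, and Lemma \ref{wit} applies. The main task is to bound $w$. The difficulty is that $\Delta(W)$ depends on $W$.

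\emph{Truncation.} Project $Z$, in Frobenius norm, onto the set $\{\|Z\|_2\le2(\sqrt n+\sqrt p)\}$. Form the corresponding $W$, and project it onto the symmetric matrices of spectral norm at most $\psi/16$. The result $\bar W$ is a $\sigma$-Lipschitz function of $Z$ in Frobenius norm, where $\sigma=4(\sqrt n+\sqrt p)/n$. By (G2), $\Pb(\bar W\ne W)\le2e^{-p/2}$. Put
\[
\Delta=\Delta(\bar W),\qquad A=\E\Delta\in\mathcal B,\qquad H=\bar W-\Delta,\qquad H_0=\bar W-A .
\]
Both $H$ and $H_0$ have spectral norm at most $\psi/8$.

\emph{Concentration of $\Delta$.} The map $Z\mapsto\Delta$ is $3\sigma$-Lipschitz. Given $g$, the vector $\nabla\Delta(g)\tilde g$ is therefore centred Gaussian, with covariance at most $9\sigma^2I$, in the Euclidean space of symmetric matrices supported on $\Omega$. By Jensen's inequality, its expected spectral norm is at most $3\sigma$ times that of a standard Gaussian element of this space. By (G4), the latter is at most $\sqrt{2d\log(2p)}$. Hence (G5) and (G1) give, with probability at least $1-1/p$,
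\begin{equation}\label{conc}
\|\Delta-A\|_2\le C\sigma\sqrt{d\log p}.
\end{equation}

\emph{Powers of $H_0$.} We claim that
\begin{equation}\label{mean}
\|\E H_0^k\|_{1,v}\le C(k+1)(\psi/8)^k\quad\text{for all }k\ge0 .
\end{equation}
For $k>\sqrt p$ this follows from $\|\cdot\|_{1,v}\le\sqrt p\|\cdot\|_2$. Let $k\le\sqrt p$. Then $k\le q$, because $m\le\sqrt p$. Lemma \ref{wick}, (G2) and (\ref{tune}) give
\[
\|\E(W-A)^k\|_{1,v}\le(\psi/8)^k,\qquad \E\|W-A\|_2^{2k}\le(\psi/8)^{2k}.
\]
By the Cauchy--Schwarz inequality, replacing $W$ by $\bar W$ changes the first expectation by at most $C\sqrt p\,e^{-p/4}(\psi/8)^k$ in $\|\cdot\|_{1,v}$. This proves (\ref{mean}).

Let $f_{ik}=\Pi H_0^k\bar We_i=\Pi(H_0^{k+1}+H_0^kA)e_i$. By (\ref{mean}) and $\|\Pi x\|\le\sqrt{\ell_0}\|x\|_1$,
\[
\|\E f_{ik}\|\le C(k+1)(\psi/8)^k\psi\sqrt{\ell_0}.
\]
The vector $f_{ik}$ lies in a fixed space of dimension at most $r$, and it is $(k+1)(\psi/8)^k\sigma$-Lipschitz in $Z$. By the variance bound in (G1), $\E\|f_{ik}-\E f_{ik}\|$ is at most $\sqrt r$ times this constant. The real function $\sum_k\psi^{-k}\|f_{ik}\|$ is $2\sigma$-Lipschitz. By (G1) and a union bound, with probability at least $1-1/p$,
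\begin{equation}\label{series}
\max_i\sum_{k\ge0}\psi^{-k}\|f_{ik}\|\le C\big(\psi\sqrt{\ell_0}+\sigma\sqrt{r+\log p}\big).
\end{equation}

\emph{Conclusion.} Work on the event where $\bar W=W$ and where (\ref{conc}), (\ref{series}) and Lemma \ref{dec}(c) hold, the last with $I_j=\{j\}$. Iterating (\ref{rec}) gives a power series bound, similar in spirit to the expansions of Netrapalli et al.\ (2014):
\[
\|Q(H)We_i\|\le3\sum_{k\ge0}\psi^{-k}\|\Pi H^kWe_i\| .
\]
Since $\|H^k-H_0^k\|_2\le k(\psi/8)^{k-1}\|\Delta-A\|_2$ and $\|We_i\|\le C\sqrt{p/n}$, we obtain
\[
\frac{w^2}{\psi}\le C\Big(\psi\ell_0+\frac{\sigma^2(r+\log p)}{\psi}+\frac{p\sigma^2d\log p}{n\psi^3}\Big)\le C\tau .
\]
The last step uses $p\sigma^2\le\psi^2$, $r\le p\ell$ and $\sigma^2\le32(1+\psi)/n$.

Lemma \ref{wit}(a) now gives $\|D(H)\|_\infty\le C\tau$, so $\|W-D(H)\|_\infty\le C\rho/C_0<\rho$. By Lemma \ref{wit}(b), the unique solution is $\hat L=L_0+D(H)$, $\hat S=S_0+\Delta$. In particular $\|\hat S-S^*\|_\infty\le2\rho+r/n\le3\rho$, which gives all the claims on $\hat S$. Since $\Sigma_n-\hat L=S_0+W-D(H)$, Lemma \ref{dec}(a) gives (\ref{oracle}). The claims on $\hat L$ follow from Lemma \ref{core} and Lemma \ref{dec}(b), which shows that $\lambda_r(L^*)\ge4\psi$ implies $\lambda_r(L_0)\ge2\psi$. \qed

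\subsection{Proof of Theorem \ref{sharp}}

We need a bound on spiked eigenvalues that allows growing multiplicity and any ratio $p/n$. We derive it from a block bidiagonal reduction, a device used for spiked models by Bloemendal and Vir\'ag (2016).

\begin{Lemma}\label{bbp}
Fix $c>0$ and $a\ge0$, and let $\gamma=p/n$. Let $Z$ be $n\times p$ standard Gaussian. Let $V_1$ be a fixed $p\times k$ matrix with orthonormal columns, where $1\le k\le p^{-c}\min(n,p)$. With probability $1-o(1)$,
\[
\frac{\lambda_k\big(n^{-1}Z(I+a\sqrt\gamma\,V_1V_1')Z'\big)-1-\gamma}{\sqrt\gamma}\ \ge\
\begin{cases}2-C/\log^2p&\text{if }a=0,\\ a+1/a-o(1)&\text{if }a>1.\end{cases}
\]
\end{Lemma}

\begin{proof}
Let $J=\lceil\log p\rceil$. For $j=1,\dots,J$ define successively the polar decompositions
\[
U_jA_j=\Big(I-\sum_{i<j}U_iU_i'\Big)ZV_j,\qquad V_{j+1}B_j=\Big(I-\sum_{i\le j}V_iV_i'\Big)Z'U_j,
\]
where $A_j,B_j\succ0$ are $k\times k$. Then $Z'U_j=V_jA_j+V_{j+1}B_j$.

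At each stage, the part of $Z$ orthogonal to the directions already used on its two sides is still standard Gaussian, given the past. So $A_j^2$ and $B_j^2$ are Wishart matrices with $n-(j-1)k$ and $p-jk$ degrees of freedom. By (G2), with probability $1-o(1)$, all the norms $\|A_j-\sqrt nI\|_2$ and $\|B_j-\sqrt pI\|_2$ are at most $p^{-c/3}\sqrt{\min(n,p)}$.

Compress the matrix in the statement to the span of $U_1,\dots,U_J$. The result is block tridiagonal. Its diagonal blocks are $(A_j^2+B_j^2)/n$, with $a\sqrt\gamma A_1^2/n$ added to the first, and its off-diagonal blocks are $B_jA_{j+1}/n$. It is therefore within $Cp^{-c/3}\sqrt\gamma$, in spectral norm, of
\[
(1+\gamma)I+\sqrt\gamma\,(\mathcal J+ae_1e_1')\otimes I_k,
\]
where $\mathcal J$ is the adjacency matrix of a path with $J$ vertices. We have $\lambda_1(\mathcal J)=2\cos(\pi/(J+1))$. For $a>1$, the test vector $(a^{-j})_{j\le J}$ gives $\lambda_1(\mathcal J+ae_1e_1')\ge a+1/a-o(1)$. Each eigenvalue is repeated $k$ times in the Kronecker product, so interlacing proves the lemma.
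\end{proof}

From now on constants may depend on $M$, and earlier results are applied after rescaling. Every event below has probability $1-o(1)$, uniformly over the class. Put
\[
\gamma=p/n,\qquad v=\min(1,\sqrt\gamma),\qquad t=v/\log^2p .
\]
Note that $\sqrt\gamma+\gamma\asymp\gamma/v$ and $nv^2=\min(n,p)$. Assumption \ref{ass2} gives $K^2d\le p^{-c}\min(n,p)$ for some $c>0$ and all large $p$.

\emph{Step 1.} We have $\chi+\delta/4<1/2$, $\chi<\beta/2$ and $\chi+\delta<1$. So the thresholds satisfy (\ref{tune}) for large $p$, and $\tau=o(n^{-1/2})$. By (\ref{oracle}), $\|R-S_n\|_\infty=o(n^{-1/2})$.

Let $c_{ij}$ and $Y_{ij}$ be the entries of $S^*$ and $S_n$ divided by $\sqrt{s^*_{ii}s^*_{jj}}$. The product of two standard Gaussian variables with correlation $c_{ij}$ is a quadratic form with eigenvalues $(c_{ij}\pm1)/2$. By (G3), outside an event of probability $2e^{-x}$,
\begin{equation}\label{bern}
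|Y_{ij}-c_{ij}|\le\sqrt{2(1+c_{ij}^2)x/n}+2x/n .
\end{equation}
Take $x=\log(p^2\log p)$ outside $\Omega$ and $x=\log(pd\log p)$ on $\Omega$, and use a union bound. The diagonal entries give $R_{ii}/s^*_{ii}=1+O(\sqrt{\log p/n})$. Consequently,
\begin{align*}
|R_{ij}|/\sqrt{R_{ii}R_{jj}}&\le(2\sqrt{\log p}+o(1))/\sqrt n&&\text{outside }\Omega,\\
\sign(s^*_{ij})R_{ij}/\sqrt{R_{ii}R_{jj}}&\ge\big(b-\sqrt{2(1+\delta)}-o(1)\big)\sqrt{\log p/n}&&\text{on }\Omega .
\end{align*}
Hence $\hat\Omega=\Omega$, and $R$ has the correct signs on $\Omega$. It now suffices to analyse Steps 2 and 3 with the fixed set $\Omega$ in place of $\hat\Omega$. Then $\tilde S$ is independent of $\Sigma^{(2)}$.

\emph{Step 2.} Apply Lemma \ref{dec} to $\Sigma^{(1)}=L_0+S_0+W$, with sample size $n_1$, threshold $\tilde\psi$ and $I_j=\Omega_j$. For large $p$ it gives
\[
\|W\|_2+t\le\tilde\psi/8,\qquad \max_j\|W_{\Omega_j}\|_2^2\le C\gamma\log p,\qquad d\tilde\psi\ell_0\le p^{o(1)}\frac{vK^2d}{\min(n,p)}=o(t).
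\]
In particular $d\ell_0\to0$.

Let $\Delta$ be symmetric and supported on $\Omega$, with $\|\Delta\|_2\le t$, and put $H=W-\Delta$. By (\ref{entry}), $|x'\PO(D(H))x|\le\sum_{(i,j)\in\Omega}x_i^2\Gamma_{jj}$ for every $x$. Since $Q(H)$ has rank at most $K$,
\[
\|\PO D(H)\|_2\le\max_i\sum_{j\in\Omega_i}\Gamma_{jj}\le12d\tilde\psi\ell_0+\frac{K}{\tilde\psi}\max_i\|H_{\Omega_i}\|_2^2\le o(t)+\frac{Cv}{\log^3p}=o(t).
\]

Levina and Vershynin (2012) prove the following. For $N$ Gaussian observations with covariance $S^*$ and a fixed symmetric $0$--$1$ mask with at most $d$ ones per row, the masked error of the sample covariance matrix has expected spectral norm at most $C\log^3(2p)(\sqrt{d/N}+d/N)\|S^*\|_2$. Here this is $o(t)$, so $\|\PO W\|_2\le t/2$ by Markov's inequality.

The map $\Delta\mapsto\PO(W-D(W-\Delta))$ thus sends the ball of radius $t$ into itself. By Lemma \ref{contr} it is a contraction in Frobenius norm. At its fixed point, the pair $(L(W-\Delta),S_0+\Delta)$ satisfies the optimality equations
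\[
L=(\Sigma^{(1)}-S-\tilde\psi I)_+,\qquad S=\PO(\Sigma^{(1)}-L).
\]
It is the only solution, by the argument in Lemma \ref{wit}(b). Therefore
\begin{equation}\label{white}
\|\tilde S-S^*\|_2\le t+MK/n_1\le2t .
\end{equation}

\emph{Step 3.} Condition on $\tilde S$, and put $n_2=n-n_1$ and $\gamma_2=p/n_2\sim\gamma$. Let
\[
T=\tilde S^{-1/2}S^*\tilde S^{-1/2},\qquad \bar L=\tilde S^{-1/2}L^*\tilde S^{-1/2}.
\]
By (\ref{white}), $\|T-I\|_2\le Ct$ and $\lambda_r(\bar L)\ge a_1\sqrt{\gamma_2}$, where $a_1=(1+a)/2>1$. The numbers $\mu_1,\dots,\mu_{K+1}$ are the largest eigenvalues of $Z(T+\bar L)Z'/n_2$ for an $n_2\times p$ standard Gaussian matrix $Z$.

Apply (G3) with $x=3n_2$ on a $1/4$-net of the unit sphere of $\mathbb R^{n_2}$ with at most $9^{n_2}$ points. This gives
\[
n_2^{-1}\|Z(T-I)Z'-\tr(T-I)I\|_2\le Ct(\sqrt\gamma+1)\le C\sqrt\gamma/\log^2p .
\]
Let $\nu_k$ be the eigenvalues of $Z(I+\bar L)Z'/n_2$. The unknown shift $\tr(T-I)/n_2$ cancels in differences, so
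\[
\mu_k-\mu_{K+1}=\nu_k-\nu_{K+1}+O(\sqrt\gamma/\log^2p),\qquad k\le K.
\]

By Weyl's inequality, $\lambda_{K+1}(ZZ'/n_2)\le\nu_{K+1}\le\nu_{r+1}\le\|Z\|_2^2/n_2$. By Lemma \ref{bbp} with $a=0$ and by (G2), all four numbers are within $C\sqrt\gamma/\log^2p$ of $(1+\sqrt{\gamma_2})^2$. If $r\ge1$, then $\bar L\succeq a_1\sqrt{\gamma_2}V_1V_1'$ for an orthonormal basis $V_1$ of its range, and Lemma \ref{bbp} gives
\[
\nu_r\ge(1+\sqrt{\gamma_2})^2+\big(a_1+1/a_1-2-o(1)\big)\sqrt{\gamma_2}.
\]
Since $a_1+1/a_1>2$, we conclude that $\check r=r$. So $\check L$ is positive semidefinite of rank $r$.

Now let $L_0$ be given by Lemma \ref{dec} for $\Sigma^{(2)}$. By (\ref{white}), the whitened matrix is within $C(\sqrt\gamma+\gamma)$ of $\tilde S^{-1/2}L_0\tilde S^{-1/2}+I$. Hence $|\mu_k-1|\le C(\sqrt\gamma+\gamma)$ for all $k>r$, and $\|\check L-L_0\|_2\le C(\sqrt\gamma+\gamma)$. Lemma \ref{dec}(b) gives the stated bound for $\check L$.

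\emph{Step 4.} By (\ref{bern}) and Step 1, the matrix $S^*$ is feasible. Hence $\|\check S-S^*\|_2\le2\|\tilde S-S^*\|_2\le4t$, and $\check S\succ0$. The constraints give $\check S$ the correct signs, and they imply $\|\check S-S^*\|_\infty\le C\sqrt{\log p/n}$. \qed

\subsection{Proof of Theorem \ref{lower}}

\emph{Part (i).} We use the conditioned second moment method, as in Perry et al.\ (2018). Take $S^*=I$. Let $P_0$ be the law of the data for $L^*=0$. Under the alternative, $L^*=\theta uu'$, where $\theta=a\sqrt{p/n}$ and $u$ is uniform on $\{\pm p^{-1/2}\}^p$. All these pairs belong to the class.

Under the alternative the data matrix is $\sqrt\theta fu'+Z$, with $f\sim N(0,I_n)$. Let $P_1$ be its law given $\|f\|^2\le n/a$, an event of probability $1-o(1)$. For two independent copies of the conditioned pair $(f,u)$,
\[
\E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\E\exp\big(\theta\,f_1'f_2\,u_1'u_2\big)\le\E\exp\Big(\frac{\theta^2(f_1'f_2)^2}{2p}\Big)\le\frac{1+o(1)}{\sqrt{1-a}} .
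\]
The last step integrates over $f_2$ without its conditioning, and uses $\theta^2\|f_1\|^2/p\le a$. Suppose that $\hat r$ has error probability at most $\eta$ over the class. The Cauchy--Schwarz inequality on the event $\{\hat r\ne0\}$ gives $(1-\eta)^2\le\eta/\sqrt{1-a}+o(1)$. This is impossible for large $p$ if $\eta<\sqrt{1-a}/4$.

\emph{Part (ii).} Take $L^*=0$, $\varrho=b\sqrt{\log p/n}$, and two disjoint index sets $I_1,I_2$ of size $h=\lfloor p/2\rfloor$. Let $\mathcal G$ be the set of signed adjacency matrices of bipartite graphs between $I_1$ and $I_2$ with exactly $s=\lfloor h(d-1)/2\rfloor$ edges and all degrees at most $d-1$. Put
\[
\mathcal G_0=\{A\in\mathcal G:\|A\|_2\le\sqrt d\log p\},\qquad \mathcal G_1=\{A\in\mathcal G:\|A\|_2\le\sqrt d\log p+2\}.
\]
For $A\in\mathcal G_1$ we have $\varrho\|A\|_2\to0$, so the pair $(0,I+\varrho A)$ belongs to the class. By (G4), applied to the signs, $|\mathcal G_0|/|\mathcal G|\to1$. Under the uniform prior on $\mathcal G_1$, maximum likelihood minimizes the error probability. It is therefore enough to show, uniformly over $A\in\mathcal G_0$, that with probability $1-o(1)$ another element of $\mathcal G_1$ has a strictly larger likelihood.

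Fix $A\in\mathcal G_0$ and put $S=I+\varrho A$. On each side at most $h/2$ vertices have degree $d-1$. Hence at least $h^2/4-s=p^{2-o(1)}$ non-edges $f\in I_1\times I_2$ join two vertices of smaller degree. Deleting any edge $e$ and adding such an $f$, with positive sign, gives an element of $\mathcal G_1$. Write the new covariance matrix as $S+\Delta$, so that $\|\Delta\|_F=2\varrho$.

Write $\Sigma_n=S^{1/2}(I+Y)S^{1/2}$, where $Y=Z'Z/n-I$ and $Z$ is $n\times p$ standard Gaussian. Put $\Theta=S^{-1/2}\Delta S^{-1/2}$ and $\Theta_1=I-(I+\Theta)^{-1}$. The log-likelihood ratio of $S+\Delta$ to $S$ is
\[
\frac n2\big\{\tr(\Theta_1Y)+\tr\Theta_1-\log\det(I+\Theta)\big\}.
\]
Since $\|S-I\|_2\to0$, we have, uniformly in $(e,f)$,
\[
\|\Theta_1-\Delta\|_F=o(\varrho),\qquad \tr\Theta_1-\log\det(I+\Theta)=-(2+o(1))\varrho^2 .
\]
By (G3) with $x=5\log p$, we have $\tr((\Theta_1-\Delta)Y)=o(\varrho^2)$ simultaneously for the at most $p^4$ pairs $(e,f)$, with probability $1-o(1)$. The log-likelihood ratio then equals
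\begin{equation}\label{llr}
n\varrho\big\{Y_f-A_eY_e-(1+o(1))\varrho\big\}.
\end{equation}

Condition on the columns of $Z$ in $I_1$. With probability $1-o(1)$, the variables $\sqrt nY_{ij}$, $(i,j)\in I_1\times I_2$, are then centred Gaussian with variances $1+o(1)$ and covariances $o(1)$, uniformly. Take any $q\to\infty$ of them, with fixed signs. The Sudakov--Fernique comparison with independent variables shows that their maximum has mean at least $(1-o(1))\sqrt{2\log q}$. By (G1), its variance is at most $1+o(1)$.

Apply this to the $p^{2-o(1)}$ non-edges and to the $s=p^{1+\delta+o(1)}$ edges. With probability $1-o(1)$,
\[
\max_fY_f+\max_e(-A_eY_e)\ge\big(2+\sqrt{2(1+\delta)}-o(1)\big)\sqrt{\log p/n}.
\]
Since $b<2+\sqrt{2(1+\delta)}$, expression (\ref{llr}) is positive for some $(e,f)$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
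\item Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 1171--1197.
\item Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\item Bernardi, E. and M. Farn\`e (2022). Large covariance matrix estimation via penalized log-det heuristics. arXiv:2209.04867.
\item Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.
\item Bloemendal, A. and B. Vir\'ag (2016). Limits of spiked random matrices II. \emph{Ann. Probab.} 44, 2726--2769.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.
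\item Cai, T. and W. Liu (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 672--684.
\item Chandrasekaran, V., P. A. Parrilo, and A. S. Willsky (2012). Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 1935--1967.
\item Chandrasekaran, V., S. Sanghavi, P. A. Parrilo, and A. S. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 572--596.
\item Chen, Y., J. Fan, C. Ma, and Y. Yan (2021). Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data. \emph{Ann. Statist.} 49, 2948--2971.
\item Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366.
\item Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 603--680.
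\item Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\item Farn\`e, M. and A. Montanari (2017). A large covariance matrix estimator under intermediate spikiness regimes. arXiv:1711.08950. Published in \emph{J. Multivariate Anal.} 176 (2020). We refer to the arXiv version.
\item Farn\`e, M. and A. Montanari (2021). Large factor model estimation by nuclear norm plus $l_1$ norm penalization. arXiv:2104.02422.
\item Gao, Z. and S. Stoev (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli} 26, 2605--2638.
\item Hsu, D., S. M. Kakade, and T. Zhang (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57, 7221--7234.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Ledoit, O. and M. Wolf (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.
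\item Leeb, W. and E. Romanov (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. \emph{IEEE Trans. Inform. Theory} 67, 3009--3037.
\item Levina, E. and R. Vershynin (2012). Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields} 153, 405--419.
\item Luo, X. (2011). Recovering model structures from large low rank and sparse covariance matrix estimation. arXiv:1111.1133.
\item Netrapalli, P., U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain (2014). Non-convex robust PCA. arXiv:1410.7660.
\item Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. \emph{Rev. Econ. Stat.} 92, 1004--1016.
\item Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
\item Peng, C. and X. Shen (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.
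\item Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\item Zhang, A. R., T. T. Cai, and Y. Wu (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 53--80.
\end{list}}

\end{document}
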